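\documentclass[preprint,a4paper,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{float}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\OMKD}{\ensuremath{\mathsf{OMKD}}}
\newcommand{\lbOMKD}{\ensuremath{\mathsf{lbOMKD}}}
\newcommand{\MdOMKD}{\ensuremath{\mathsf{MdOMKD}}}
\newcommand{\OPT}{\ensuremath{\mathsf{OPT}}}
\newcommand{\ALG}{\ensuremath{\mathsf{ALG}}}

\begin{document}

\begin{frontmatter}

\title{Online Multiple Resource Allocation with Departures via the Price of Unused Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In online resource allocation with departures, each arriving request is either rejected or placed on one of several resources for a specified interval of time. Amidu, Elbassioni and Gabor proved that an exponential pricing algorithm respects all capacities and is $O\big(\log(\bar\theta^{\max}\bar d^{\max})\big)$-competitive. Here $\bar\theta^{\max}$ and $\bar d^{\max}$ bound the fluctuations of the value densities and durations, whose ranges are known in advance, and each demand is at most an inverse-logarithmic fraction of the capacity. We give a simpler proof for the same algorithm, with the same hypotheses and the same constant. It consists of two short inductions and uses no linear programming. The competitive ratio comes from a single potential: the price that the online algorithm charges for the capacity left unused by the offline optimum. Feasibility comes from the invariant that the requests covering a fixed, sufficiently long window fill at most half of a resource. Under the corresponding assumptions, the same argument proves their results for the load-balancing and multi-dimensional variants.
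\end{abstract}

\begin{keyword}
Online Knapsack with Departures \sep Potential Functions \sep Competitive Analysis
\end{keyword}

\end{frontmatter}

\section{Introduction}

A provider that rents out limited capacity, such as memory on a server or bandwidth on a link, has to answer each request before it sees the next. By accepting, it earns a reward but ties up capacity that a better request may need. An online algorithm for this task is \emph{$c$-competitive} if, on every input, the best reward attainable in hindsight is at most $c$ times its own.

When there is one resource and accepted requests stay forever, this is the online knapsack problem. In the Online Multiple Knapsack problem with Departures (\OMKD), there are several resources and a request holds its capacity only during an interval. Sun et al.~\cite{Sun} showed that, for small demands, the best competitive ratio is logarithmic in the fluctuations of the value densities and durations. In particular, it does not depend on the length of the time horizon. Amidu, Elbassioni and Gabor~\cite{AEG} gave a simpler, primal-dual proof of the upper bound, and also treated a load-balancing and a multi-dimensional variant.

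The aim of this paper is a still simpler proof of their main theorem, \cite[Theorem~4.1]{AEG}. We run an optimal solution next to the online algorithm and value its unused capacity at the algorithm's current prices. The two can then be compared one request at a time, using only the fact that the optimal solution's decision was also available to the algorithm. No dual solution has to be constructed or verified. The algorithms and bounds are those of~\cite{AEG}; our contribution is the analysis, which is self-contained.

Section~\ref{sec:related} discusses earlier work and the origin of the ideas we use. Section~\ref{sec:model} defines the problems and compares the two proofs. The main theorem is proved in Section~\ref{sec:basic}, and the two variants are treated in Sections~\ref{sec:load} and~\ref{sec:multi}.

\section{Related work}\label{sec:related}

For the online knapsack problem with infinitesimal items whose value densities vary by a factor of at most $\bar\theta$, \cite{ZCL} obtains the optimal ratio $1+\ln\bar\theta$. Threshold algorithms for multi-dimensional knapsacks are given in~\cite{ZLW,Yang}. For \OMKD\ with small demands and duration fluctuation $\bar d$, \cite{Sun} proves an upper bound of $O(\log(\bar\theta\bar d))$ by reducing the analysis to instances with short horizons, together with a matching lower bound. The proof in~\cite{AEG} is the simplest one we know for this model. For unit demands, no advance booking and capacities tending to infinity, \cite{EFKN} obtains a sharper ratio, with leading term $\ln(\bar\theta\bar d)$, from a configuration LP and an inductive feasibility argument.

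The tools we use have a long history. Awerbuch, Azar and Plotkin~\cite{AAP} priced each link and time slot exponentially in its load, and bounded the resulting increase in prices by the reward of the accepted request. That estimate appears both in~\cite{AEG} and here. Letting each request choose its best option at exponentially growing prices is also familiar from online auctions~\cite{BGN,BG}.

Potentials that multiply an exponential of the online load by a slack of the offline solution were used for load balancing by Aspnes et al.~\cite{AAFPW}. The closest to ours is that of Bienkowski et al.~\cite{BDDPS}, who use such a product for a single knapsack with unit rewards and items of either sign. The primal-dual method was proposed as a systematic alternative to problem-specific potentials~\cite{BN}. For \OMKD, returning to a potential leaves less to check.

\section{The Online Multiple Knapsack Problem with Departures}\label{sec:model}

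\subsection{The Basic Model}

We keep the notation of~\cite{Sun,AEG}. Time is divided into slots, which form a finite set $T$ of consecutive integers. Resource $k\in K$ offers capacity $C_k>0$ in each slot. The requests $n\in N$ arrive one by one. For every $k$, request $n$ reveals a reward $v_{nk}\ge0$, a weight $w_{nk}\ge0$ and an interval $T_{nk}\subseteq T$ of $d_{nk}$ slots. It must then be irrevocably rejected or assigned to one resource. Assigning it to $k$ earns $v_{nk}$ and adds $w_{nk}$ to the \emph{load} $z_{kt}$ of every slot $t\in T_{nk}$. A solution is feasible if $z_{kt}\le C_k$ for all $k$ and $t$, and the total reward is to be maximized. The intervals may arrive in any order.

\subsection{Variants}

In the \emph{load-balancing} variant \lbOMKD, the requests are revealed in batches, and resource $k$ may receive at most $q_k$ requests from each batch, where $q_k$ is a given positive integer.

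In the \emph{multi-dimensional} variant \MdOMKD, resource $k$ has dimensions $m\in M_k$ with capacities $C_{km}>0$. Assigning $n$ to $k$ earns $v_{nk}$ and, in each dimension $m$, takes up weight $w_{nkm}\ge0$ during an interval $T_{nkm}$ of $d_{nkm}$ slots.

\subsection{Notation and Assumptions}

The \emph{value density} of $n$ on $k$ is $\theta_{nk}=v_{nk}/(w_{nk}d_{nk})$. For \MdOMKD\ it is $\rho_{nk}=v_{nk}/\sum_m w_{nkm}d_{nkm}$. Our assumptions are those of~\cite{AEG}.

\medskip
\textbf{(A1)} Every density on resource $k$ that is defined and positive lies in a known interval $[\theta_k^{\min},\theta_k^{\max}]\subset(0,\infty)$. For \MdOMKD\ the interval is written $[\rho_k^{\min},\rho_k^{\max}]$, and a number $\xi_k^{\max}\ge1$ is also known such that $\sum_{m'}w_{nkm'}\le\xi_k^{\max}w_{nkm}$ whenever $w_{nkm}>0$.

\textbf{(A2)} Every positive duration on resource $k$ lies in an interval $[d_k^{\min},d_k^{\max}]\subset(0,\infty)$, and the ratio $\bar d_k=d_k^{\max}/d_k^{\min}$ is known.

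\textbf{(A3)} The weights satisfy $w_{nk}\le\epsilon_k$, or $w_{nkm}\le\epsilon_{km}$ for \MdOMKD. Each theorem specifies how small these bounds must be.

\medskip
We set $\bar\theta_k=\theta_k^{\max}/\theta_k^{\min}$ and $\bar\rho_k=\rho_k^{\max}/\rho_k^{\min}$, and write $\bar\theta^{\max}$, $\bar\rho^{\max}$, $\bar d^{\max}$ and $\xi^{\max}$ for the maxima over $k$. As usual, $O(\log x)$ stands for $O(1+\log x)$.

\subsection{Our Results and Comparison with Earlier Proofs}

Define
\begin{equation}\label{eq:alpha}
\alpha_k=2\log_2\big(2+4\bar\theta_k\bar d_k\big),\qquad
\alpha=\max_{k\in K}\alpha_k,\qquad
b_k=\frac{C_k}{\alpha_k}.
\end{equation}
The parameter $\gamma_k$ of~\cite{AEG} equals $\alpha_k\ln2$. Under (A1)--(A3), we prove that the algorithms of~\cite{AEG} are feasible and $2\alpha$-competitive:
\begin{itemize}
\item for \OMKD, if $\epsilon_k\le C_k/\alpha_k$ (Theorem~\ref{thm:basic});
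\item for \lbOMKD, if $\epsilon_k\le C_k/(q_k\alpha_k)$ (Theorem~\ref{thm:load});
\item for \MdOMKD, if $\epsilon_{km}\le C_{km}/\alpha_k$, where $\bar\rho_k\xi_k^{\max}$ replaces $\bar\theta_k$ in~\eqref{eq:alpha} (Theorem~\ref{thm:multi}).
\end{itemize}
These are Theorems 4.1, 5.1 and 6.1 of~\cite{AEG}, with the explicit ratio $2\max_k\gamma_k/\ln2$ stated in their lemmas.

The proof in~\cite{AEG} sets up an LP relaxation and its dual, maintains a utility variable for each request, verifies dual feasibility and applies weak duality. For \lbOMKD\ it also needs a further family of dual variables, a pair of LPs for each batch, total unimodularity and strong duality. None of this is needed here. For feasibility, \cite{AEG} supposes that a slot is overloaded, takes the heavier of two classes of requests, and examines its last member on the intersection of the intervals in the class. We replace this by a direct induction for one fixed set of slots. We retain from~\cite{AEG} the estimate for the increase of a price, and the observation that a request occupying a slot must extend well to its left or well to its right.

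\section{The Basic Variant}\label{sec:basic}

\subsection{The Offline Problem and High-level Idea of the Potential}

Fix an optimal offline solution, with reward \OPT, and let \ALG\ be the reward of the online algorithm. We run the two side by side in \emph{rounds}, one for each request. In a round the offline solution makes its decision first and earns $\Delta\OPT$. The algorithm then makes its own decision and earns $\Delta\ALG$.

Let $f_{kt}$ be the capacity of resource $k$ in slot $t$ that the \emph{offline} solution has not yet used. Since that solution is feasible, $0\le f_{kt}\le C_k$. The algorithm keeps a price $p_{kt}\ge0$ for each resource and slot, initially zero. Our potential is
\[
\Phi=\sum_{k\in K}\sum_{t\in T}f_{kt}\,p_{kt}.
\]
It starts at zero and is never negative. When the offline solution takes a request, $\Phi$ drops by the current cost of that request. Hence, if the algorithm rejects the request as too expensive, the drop pays for the whole offline reward.

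\subsection{Online Algorithm}

Prices are determined by the current online loads:
\begin{equation}\label{eq:price}
p_{kt}=\theta_k^{\min}\big(2^{z_{kt}/b_k}-1\big).
\end{equation}
The \emph{cost} of assigning $n$ to $k$ is $\pi_{nk}=w_{nk}\sum_{t\in T_{nk}}p_{kt}$, and its \emph{surplus} is $v_{nk}-\pi_{nk}$. Rejection has reward, cost and surplus zero. The algorithm takes a decision of largest surplus.

\begin{algorithm}[H]
\caption{Exponential pricing for \OMKD~\cite{AEG}}\label{alg:basic}
\begin{algorithmic}[1]
\State Set all loads to zero
\For{each arriving request $n$}
\State Choose $k$ maximizing $v_{nk}-\pi_{nk}$ at the prices~\eqref{eq:price}
\If{$v_{nk}>\pi_{nk}$}
\State Assign $n$ to $k$, and add $w_{nk}$ to $z_{kt}$ for all $t\in T_{nk}$
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

In~\cite{AEG} the prices are given by the update $p\gets\mu p+\theta_k^{\min}(\mu-1)$ with $\mu=2^{w_{nk}/b_k}$. That update multiplies $p+\theta_k^{\min}$ by $\mu$, so it produces exactly the prices~\eqref{eq:price}.

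\begin{theorem}\label{thm:basic}
Suppose that (A1)--(A3) hold with $\epsilon_k\le C_k/\alpha_k$ for every $k$. Then Algorithm~\ref{alg:basic} respects all capacities and $\OPT\le2\alpha\cdot\ALG$. In particular, it is $O\big(\log(\bar\theta^{\max}\bar d^{\max})\big)$-competitive.
\end{theorem}

The theorem follows from two lemmas, both stated under its hypotheses. Note that these hypotheses give $w_{nk}\le b_k$.

\begin{lemma}\label{lem:potential}
In every round, $\Delta\OPT+\Delta\Phi\le2\alpha\cdot\Delta\ALG$.
\end{lemma}

\begin{lemma}\label{lem:window}
Let $W$ be a set of at least $d_k^{\min}/2$ integers. The requests $n$ with $T_{nk}\supseteq W$ that the algorithm assigns to $k$ have total weight at most $C_k/2$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:potential}]
Let $v,\pi$ be the reward and cost of the online decision and $v^*,\pi^*$ those of the offline decision, at the prices in force when the round begins. Since the algorithm maximizes surplus,
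\begin{equation}\label{eq:greedy}
v-\pi\ge\max\{0,\;v^*-\pi^*\}.
\end{equation}
The offline decision lowers $\Phi$ by $\pi^*$. If the algorithm assigns $n$ to $k$, then for each $t\in T_{nk}$ the price rises by
\begin{equation}\label{eq:step}
\big(2^{w_{nk}/b_k}-1\big)\big(p_{kt}+\theta_k^{\min}\big)\le\frac{w_{nk}}{b_k}\big(p_{kt}+\theta_k^{\min}\big),
\end{equation}
because $2^x-1\le x$ on $[0,1]$. As $f_{kt}\le C_k\le\alpha b_k$, this raises $\Phi$ by at most $\alpha(\pi+\theta_k^{\min}w_{nk}d_{nk})$, which is at most $\alpha(v+\pi)$ by (A1). The last bound also holds, trivially, for a rejection. By~\eqref{eq:greedy} and $\alpha\ge1$,
\begin{equation}\label{eq:round}
v^*+\Delta\Phi\le(v^*-\pi^*)+\alpha(v+\pi)\le\alpha(v-\pi)+\alpha(v+\pi)=2\alpha v,
\end{equation}
as claimed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Let $y$ be the total weight of such requests assigned so far; initially $y=0$. Suppose that assigning $n$ increases $y$. Just before the assignment, every slot of $W\subseteq T_{nk}$ has load at least $y$. The acceptance rule, (A1) and (A2) therefore give
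\begin{equation}\label{eq:window}
\frac{d_k^{\min}}2\,\theta_k^{\min}\big(2^{y/b_k}-1\big)\le\sum_{t\in T_{nk}}p_{kt}<\frac{v_{nk}}{w_{nk}}\le\theta_k^{\max}d_k^{\max},
\end{equation}
so $2^{y/b_k}<1+2\bar\theta_k\bar d_k$. The assignment adds at most $b_k$ to $y$. Afterwards, then, $2^{y/b_k}<2+4\bar\theta_k\bar d_k=2^{\alpha_k/2}$, that is, $y<C_k/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
Sum Lemma~\ref{lem:potential} over all rounds. Since $\Phi$ starts at zero and ends nonnegative, $\OPT\le2\alpha\cdot\ALG$.

For feasibility, fix $k$ and $t$, and let $h=\lfloor d_k^{\min}/2\rfloor$. Every interval $T_{nk}$ containing $t$ contains one of the windows $\{t-h,\dots,t\}$ and $\{t,\dots,t+h\}$; otherwise it would lie strictly between $t-h$ and $t+h$ and have fewer than $2h\le d_k^{\min}$ slots. Both windows have $h+1>d_k^{\min}/2$ elements, so Lemma~\ref{lem:window} gives $z_{kt}\le C_k/2+C_k/2$.
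\end{proof}

\begin{remark}
Like the proof in~\cite{AEG}, this one also bounds the fractional optimum. If the offline solution assigns fractions $x_{nk}\ge0$ with $\sum_kx_{nk}\le1$, take $v^*=\sum_kx_{nk}v_{nk}$ and $\pi^*=\sum_kx_{nk}\pi_{nk}$. Inequality~\eqref{eq:greedy} still holds, and nothing else changes.
\end{remark}

\section{The Load Balancing Variant}\label{sec:load}

A round now consists of a whole batch. Prices, costs and $\Phi$ are defined as before, with an optimal solution of \lbOMKD\ as the offline solution. Call a set of pairs $(n,k)$ from the current batch \emph{admissible} if it uses each request at most once, uses each resource $k$ at most $q_k$ times, and contains only pairs of positive surplus.

\begin{algorithm}[H]
\caption{Exponential pricing for \lbOMKD~\cite{AEG}}\label{alg:load}
\begin{algorithmic}[1]
\State Set all loads to zero
\For{each arriving batch}
\State Compute all surpluses at the current prices~\eqref{eq:price}
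\State Choose an admissible set $A$ of largest total surplus
\State Assign $n$ to $k$ for all $(n,k)\in A$, and update the loads
\EndFor
\end{algorithmic}
\end{algorithm}

Choosing $A$ is a maximum-weight bipartite matching problem with $q_k$ copies of resource $k$, which~\cite{AEG} solves as an LP. Our analysis does not depend on how it is solved.

\begin{theorem}\label{thm:load}
Suppose that (A1)--(A3) hold with $\epsilon_k\le C_k/(q_k\alpha_k)$ for every $k$. Then Algorithm~\ref{alg:load} is feasible for \lbOMKD\ and $\OPT\le2\alpha\cdot\ALG$.
\end{theorem}

\begin{proof}
The limits $q_k$ hold by construction, so a round assigns total weight at most $q_k\epsilon_k\le b_k$ to resource $k$. It suffices to check the two lemmas, since the proof of Theorem~\ref{thm:basic} then applies unchanged.

For Lemma~\ref{lem:potential}, let $v,\pi,v^*,\pi^*$ be totals over the batch, at the prices in force when the round begins. Deleting the pairs of nonpositive surplus from the offline assignment leaves an admissible set whose surplus is at least $\max\{0,v^*-\pi^*\}$. This proves~\eqref{eq:greedy}. The offline decision again lowers $\Phi$ by $\pi^*$. Let $\delta_{kt}\le b_k$ be the increase of $z_{kt}$ in the round. By~\eqref{eq:step} with $\delta_{kt}$ in place of $w_{nk}$, the online decision raises $\Phi$ by at most
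\[
\alpha\sum_{k,t}\delta_{kt}\big(p_{kt}+\theta_k^{\min}\big)
=\alpha\sum_{(n,k)\in A}\big(\pi_{nk}+\theta_k^{\min}w_{nk}d_{nk}\big)\le\alpha(v+\pi),
\]
and~\eqref{eq:round} follows.

For Lemma~\ref{lem:window}, consider a round in which $y$ increases, and any request $n$ that contributes to the increase. Its surplus is positive, so~\eqref{eq:window} holds at the start of the round. The entire round adds at most $b_k$ to $y$, so $y<C_k/2$ afterwards, as before.
\end{proof}

\begin{remark}
The computation in~\cite[proof of Lemma~5.3]{AEG} adds up the price increases that the requests of a batch would cause separately. When two of them share a slot of a resource, their updates compound, and the true increase is larger than this sum. Applying~\eqref{eq:step} to the total $\delta_{kt}$ accounts for this and shows that the constant stated there is correct.
\end{remark}

\section{The Multi-dimensional Variant}\label{sec:multi}

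In this section, let
\[
\alpha_k=2\log_2\big(2+4\bar\rho_k\xi_k^{\max}\bar d_k\big),\qquad
\alpha=\max_{k\in K}\alpha_k,\qquad b_{km}=\frac{C_{km}}{\alpha_k}.
\]
Each dimension has its own loads $z_{kmt}$. The algorithm of~\cite{AEG} for \MdOMKD\ is Algorithm~\ref{alg:basic} with the prices and costs
\begin{equation}\label{eq:multi}
p_{kmt}=\rho_k^{\min}\big(2^{z_{kmt}/b_{km}}-1\big),\qquad
\pi_{nk}=\sum_{m\in M_k}w_{nkm}\sum_{t\in T_{nkm}}p_{kmt}.
\end{equation}
Assigning $n$ to $k$ adds $w_{nkm}$ to $z_{kmt}$ for all $m\in M_k$ and $t\in T_{nkm}$.

\begin{theorem}\label{thm:multi}
Suppose that (A1)--(A3) hold with $\epsilon_{km}\le C_{km}/\alpha_k$ for all $k$ and $m$. Then the algorithm defined by~\eqref{eq:multi} is feasible for \MdOMKD\ and $\OPT\le2\alpha\cdot\ALG$. In particular, it is $O\big(\log(\bar\rho^{\max}\xi^{\max}\bar d^{\max})\big)$-competitive.
\end{theorem}

\begin{proof}
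Take $\Phi=\sum_{k,m,t}f_{kmt}p_{kmt}$, where $f_{kmt}\in[0,C_{km}]$ is the capacity not yet used by the offline solution. Inequality~\eqref{eq:greedy} holds, and the offline decision lowers $\Phi$ by $\pi^*$. Applying~\eqref{eq:step} in each dimension shows that an online assignment of $n$ to $k$ raises $\Phi$ by at most
\[
\alpha\Big(\pi+\rho_k^{\min}\sum_{m\in M_k}w_{nkm}d_{nkm}\Big)\le\alpha(v+\pi).
\]
Thus~\eqref{eq:round} holds in every round, and summing gives $\OPT\le2\alpha\cdot\ALG$.

For feasibility, fix $k$ and $m$. If $n$ is assigned to $k$ and $w_{nkm}d_{nkm}>0$, then just before the assignment
\[
\sum_{t\in T_{nkm}}p_{kmt}\le\frac{\pi_{nk}}{w_{nkm}}<\frac{v_{nk}}{w_{nkm}}
\le\rho_k^{\max}d_k^{\max}\,\frac{\sum_{m'}w_{nkm'}}{w_{nkm}}
\le\rho_k^{\max}d_k^{\max}\xi_k^{\max}.
\]
Given $W$ with $|W|\ge d_k^{\min}/2$, let $y$ be the sum of $w_{nkm}$ over the requests with $T_{nkm}\supseteq W$ assigned to $k$ so far. As in~\eqref{eq:window}, the last display gives $2^{y/b_{km}}<1+2\bar\rho_k\xi_k^{\max}\bar d_k$ before any increase of $y$. An increase is at most $b_{km}$, so $y<C_{km}/2$ throughout. The two windows in the proof of Theorem~\ref{thm:basic} now give $z_{kmt}\le C_{km}$ for every $t$.
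\end{proof}

\end{document}
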